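# Decomposing Minimal Valid Inequalities into Extreme Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many extreme inequalities are needed to obtain a given minimal valid inequality, as a convex combination, in the semi-infinite relaxation of $q$ rows of a mixed integer linear program. We show that $q$ suffice when the coefficients are finite. For $q\ge2$, exactly $q$ are needed if and only if the associated lattice-free set is, up to an affine unimodular transformation, a cross-polytope that is circumscribed about the unit cube and has its diagonals parallel to the axes. When infinite coefficients are allowed, the worst case over all right-hand sides is $(1-o(1))\,q2^q$.

## 1 Introduction

Take $q$ rows of an optimal simplex tableau of a mixed integer linear program with rational data, each corresponding to a basic integer variable. If we ignore the nonnegativity of the basic variables and the integrality of the nonbasic ones, these rows read

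$$x=f+\sum_{j=1}^k r^js_j,\qquad x\in\mathbb Z^q,\quad s\ge0. \tag{1}$$

Andersen, Louveaux, Weismantel and Wolsey [1] studied this system for $q=2$. Following Gomory and Johnson [14], Borozan and Cornuéjols [10] attached a variable $s_r$ to every $r\in\mathbb Q^q$ and obtained the *semi-infinite relaxation* $R_f$:

$$x=f+\sum rs_r,\qquad x\in\mathbb Z^q,\quad s\ge0\text{ with finite support}. \tag{2}$$

Throughout, $f\in\mathbb Q^q\setminus\mathbb Z^q$. A function $\psi:\mathbb Q^q\to[0,+\infty]$ is *valid* if $\sum\psi(r)s_r\ge1$ for every solution of (2), the sum being taken over the support of $s$. Nothing is lost by requiring $\psi\ge0$ [10, Lemma 2.1]. A valid function $\psi$ is *minimal* if no other valid function is pointwise at most $\psi$. It is *extreme* if $\psi=\frac12(\phi+\phi')$ with $\phi,\phi'$ valid implies $\phi=\phi'=\psi$.

A convex set is *lattice-free* if its interior contains no integral point. Every such set lies in a maximal one. We rely on the following results of Lovász [15] (see [4] for a proof), Doignon [13], Bell [8], Scarf [16], and Borozan and Cornuéjols [10].

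**Theorem 1.1.**

*(i) A full-dimensional lattice-free convex set is maximal if and only if it is a polyhedron with an integral point in the relative interior of each facet. It then has at most $2^q$ facets, and it is the sum of a polytope and a rational linear space.*

*(ii) Minimal valid functions are subadditive and positively homogeneous. A nonnegative function $\psi$ with these two properties is valid if and only if $\psi(x-f)\ge1$ for all $x\in\mathbb Z^q$.*

*(iii) The finite minimal valid functions are exactly the functions $\psi_B(r)=\max_i a_ir$, where $B=\{x: a_i(x-f)\le1,\ i=1,\dots,m\}$ is a maximal lattice-free convex set with $f$ in its interior.*

A minimal function need not be extreme. The example given in [10] is Balas's intersection cut [3] from the octahedron: for $f=(\frac12,\dots,\frac12)$, the function $\frac2q\sum_k|r_k|$ is minimal, and it is the average of the $q$ split functions $2|r_k|$. Our question is whether a minimal function can be any further from extreme than this.

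A *decomposition* of $\psi$ is an expression of $\psi$ as a convex combination, with positive weights, of finitely many distinct extreme functions. Let $N(\psi)$ be the least number of terms in a decomposition. The valid functions form an infinite-dimensional set, so Carathéodory's theorem gives no bound on $N(\psi)$.

To state the answer, call a polytope $B\subset\mathbb R^q$ a *cross-polytope* if it has $2q$ vertices $v_k^0,v_k^1$, $k=1,\dots,q$, and its facets are the $2^q$ simplices

$$F_z=\operatorname{conv}\{v_1^{z_1},\dots,v_q^{z_q}\},\qquad z\in\{0,1\}^q .$$

Its *diagonals* are the segments $[v_k^0,v_k^1]$, which need not meet. It is *axial* if each $v_k^1-v_k^0$ is a positive multiple of the unit vector $e^k$ and each $z\in\{0,1\}^q$ lies in the relative interior of $F_z$. In this paper we prove the following two theorems.

**Theorem 1.2.** *Let $\psi=\psi_B$ be a finite minimal valid function for $R_f$.*

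*(a) $N(\psi)\le q$. More precisely, if some facet of $B$ contains $p$ affinely independent integral points, then $N(\psi)\le q-p+1$. Only finitely many extreme functions occur in decompositions of $\psi$.*

*(b) For $q\ge2$, $N(\psi)=q$ if and only if an affine unimodular transformation maps $B$ to an axial cross-polytope. In this case the decomposition is unique.*

In particular, a single facet of $B$ that is affinely spanned by integral points makes $\psi_B$ extreme, whatever the other facets are. The situation is very different for minimal functions that take the value $+\infty$.

**Theorem 1.3.** *Every minimal valid function $\psi$ for $R_f$, finite or not, satisfies $N(\psi)\le q2^q$. For every $q\ge4$ there exist $f$ and a minimal valid function $\psi$ with $N(\psi)\ge(q-2)(2^q-2q)+1$.*

For comparison, we also show that the worst case for the finite systems (1) is exactly $(q-1)2^q+1$. Thus the bound $q$ depends on having a finite coefficient in every direction.

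For $q=2$ the extreme functions were determined by Cornuéjols and Margot [11]. Among the finite ones, splits and triangles are always extreme, and a quadrilateral is extreme unless its integral points divide its edges in ratios that alternate between $t$ and $1/t$ for some $t>0$. Theorem 1.2(b) extends this ratio condition to every dimension.

For general $q$, Dey and Wolsey [12] and Basu, Conforti, Cornuéjols and Zambelli [4] reduced the extremality of $\psi_B$ to that of one inequality for a system (1) with a column for each vertex of $B$, together with columns spanning its lineality space. Basu, Hildebrand and Köppe [5] studied the space of simultaneous tiltings of the facets of $B$. Basu, Hildebrand and Molinaro [6] showed that, for $q\ge3$, the extreme functions are not dense among the finite minimal ones. These works test extremality or measure the distance to it. We know of no earlier study of $N(\psi)$ in general dimension.

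Our main observation is that the tilt of one facet of $B$ determines the tilts of all the others. Propagating a deformation along the edges of a polytope is a classical method for Minkowski summands, due to Shephard [17]. Here the integral points on the facets make the propagation work across every edge, with no assumption on the combinatorial type.

Sections 2 and 3 prove the two parts of Theorem 1.2. Section 4 proves Theorem 1.3 and treats the finite systems.

## 2 Decompositions of Finite Minimal Functions

We begin with two remarks that hold for all valid functions.

First, an extreme function $\psi$ is minimal. Indeed, let $\chi\le\psi$ be valid, and let $\chi'$ equal $2\psi-\chi$ where $\psi$ is finite and $+\infty$ elsewhere. Then $\chi'\ge\psi$ is valid and $\psi=\frac12(\chi+\chi')$, so $\chi=\psi$.

Second, if $\chi$ is valid, $y\in\mathbb Z^q-f$, $r\in\mathbb Q^q$ and $\varepsilon>0$ is rational, then

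$$\varepsilon\chi(r)+\chi(y-\varepsilon r)\ge1. \tag{3}$$

Now fix a finite minimal valid function $\psi=\psi_B$. By Theorem 1.1(iii) we may regard finite minimal functions as defined on $\mathbb R^q$. Let $a_i(x-f)\le1$, $i=1,\dots,m$, be the facet inequalities of $B$, and set

$$Y=(B\cap\mathbb Z^q)-f,\qquad C_i=\{r\in\mathbb R^q:\ \psi(r)=a_ir\}.$$

Choose $y^i\in Y$ such that $f+y^i$ is in the relative interior of the $i$th facet. Then

$$a_iy^i=1>a_jy^i\qquad\text{for } j\ne i, \tag{4}$$

so $y^i$ is in the interior of $C_i$.

The $a_i$ are the vertices of the polytope $P=\operatorname{conv}\{a_1,\dots,a_m\}$, and the $C_i$ are their normal cones. We call $i$ and $j$ *adjacent* if $[a_i,a_j]$ is an edge of $P$. In that case $C_i\cap C_j$ spans the hyperplane $\{r:a_ir=a_jr\}$.

**Definition 2.1.** *Let $V$ be the vector space of functions $\phi:\mathbb R^q\to\mathbb R$ that are linear on each $C_i$ and constant on $Y$. For $\phi\in V$, write $\phi(r)=a_i^\phi r$ on $C_i$. Let $\mathcal F$ be the set of nonnegative convex functions $\phi\in V$ such that $\phi=1$ on $Y$ and $\phi(x-f)\ge1$ for all $x\in\mathbb Z^q$.*

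The set $\mathcal F$ is convex and contains $\psi$. The next lemma shows that it is a face of the set of valid functions.

**Lemma 2.2.** *Every $\phi\in\mathcal F$ is a minimal valid function. If $\phi=\lambda\phi'+(1-\lambda)\phi''$ with $\phi',\phi''$ valid and $0<\lambda<1$, then $\phi',\phi''\in\mathcal F$.*

*Proof.* Validity follows from Theorem 1.1(ii). Let $\chi\le\phi$ be valid and let $r\in C_i$ be rational. For small $\varepsilon$ we have $y^i-\varepsilon r\in C_i$, so (3) gives

$$1\le\varepsilon\chi(r)+\phi(y^i-\varepsilon r)=\varepsilon\chi(r)+1-\varepsilon\phi(r).$$

Hence $\chi(r)\ge\phi(r)$, and $\phi$ is minimal.

The functions $\phi'$ and $\phi''$ are finite. They are minimal, since lowering one of them would lower $\phi$. They are therefore convex and positively homogeneous, and the identity $\phi=\lambda\phi'+(1-\lambda)\phi''$ holds on $\mathbb R^q$ by continuity. As $\phi$ is linear on $C_i$, so are $\phi'$ and $\phi''$. On $Y$ both are at least $1$ and $\phi=1$, so both equal $1$. □

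**Lemma 2.3.** *For each $i$, the linear map $\phi\mapsto a_i^\phi$ is injective on $V$. If some facet of $B$ contains $p$ affinely independent integral points, then $\dim V\le q-p+1$.*

*Proof.* Let $i$ and $j$ be adjacent. The linear forms $a_i^\phi$ and $a_j^\phi$ agree on $C_i\cap C_j$, so $a_j^\phi-a_i^\phi=t(a_j-a_i)$ for some scalar $t$. Evaluate this at $y^j$, and use $a_j^\phi y^j=\phi(y^j)=\phi(y^i)=a_i^\phi y^i$. By (4) we can solve for $t$, and we obtain

$$a_j^\phi=a_i^\phi+\frac{a_i^\phi(y^i-y^j)}{1-a_iy^j}\,(a_j-a_i). \tag{5}$$

Thus $a_i^\phi=0$ implies $a_j^\phi=0$. The graph of $P$ is connected, so $a_i^\phi=0$ implies $\phi=0$.

If the $i$th facet contains $p$ affinely independent integral points, then $a_i^\phi$ vanishes on their differences, which span a space of dimension $p-1$. □

**Lemma 2.4.** *$\mathcal F$ is a polytope.*

*Proof.* The set $\mathcal F$ is closed in $V$. A half-line of nonnegative functions has a nonnegative direction, so its points cannot all be minimal. Hence $\mathcal F$ contains no half-line and is compact. It remains to show that it has finitely many extreme points.

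Let $\mathcal T$ be the cone of nonnegative convex functions in $V$. It is defined by the conditions $a_i^\phi r\ge0$ and $a_i^\phi r\ge a_j^\phi r$ for all $i,j$ and all $r\in C_i$. Each $C_i$ is finitely generated, so $\mathcal T$ is polyhedral.

Suppose that extreme points $\phi_n$ of $\mathcal F$ converge to $\phi\in\mathcal F$, with $\phi_n\ne\phi$. By Lemma 2.2 and Theorem 1.1, $\phi$ is invariant under translation by a rational linear space $L$, and its sublevel sets are bounded modulo $L$. The image of $\mathbb Z^q$ in $\mathbb R^q/L$ is discrete. Hence there is $\eta>0$ such that, for every $x\in\mathbb Z^q$, either $\phi(x-f)=1$ or $\phi(x-f)\ge1+\eta$.

Choose $M>2$ with $(1-\frac2M)(1+\eta)\ge1$. Since $\mathcal T$ is polyhedral, $\chi=\phi+M(\phi_n-\phi)$ belongs to $\mathcal T$ when $n$ is large. For such an $n$, let

$$\phi'=2\phi_n-\phi=\left(1-\tfrac2M\right)\phi+\tfrac2M\chi .$$

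Then $\phi'\in\mathcal T$ and $\phi'=1$ on $Y$. Let $x\in\mathbb Z^q$. If $\phi(x-f)=1$, the first expression for $\phi'$ gives $\phi'(x-f)\ge1$. Otherwise the second expression does. So $\phi'\in\mathcal F$, and $\phi_n=\frac12(\phi+\phi')$ is not an extreme point, a contradiction. □

*Proof of Theorem 1.2(a).* By Lemma 2.2, the vertices of $\mathcal F$ are extreme functions, and every term in a decomposition of $\psi$ is one of them. The polytope $\mathcal F$ lies in the affine hyperplane $\phi(y^1)=1$ of $V$, so $\dim\mathcal F\le q-p$ by Lemma 2.3. Carathéodory's theorem gives $N(\psi)\le q-p+1$. One can always take $p=1$. □

**Example 2.5.** The bound is attained for all $1\le p\le q$. Let $\Delta=\operatorname{conv}\{0,pe^1,\dots,pe^p\}\subset\mathbb R^p$, which is maximal lattice-free. Let $f=(f',\frac12,\dots,\frac12)$ with $f'$ a rational point in the interior of $\Delta$, and set

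$$\psi(r)=\frac1{q-p+1}\Big(\psi_\Delta(r_1,\dots,r_p)+\sum_{k>p}2|r_k|\Big).$$

This is a coproduct in the sense of Averkov and Basu [2]. It is valid, being an average of valid functions. Each facet of $B=\{x:\psi(x-f)\le1\}$ contains a set $F\times\{z\}$, where $F$ is a facet of $\Delta$ and $z\in\{0,1\}^{q-p}$. The relative interior of this set contains an integral point and lies in the relative interior of the facet. So $\psi$ is minimal, and each facet of $B$ contains $p$ affinely independent integral points.

The $q-p+1$ averaged functions are linearly independent and belong to $\mathcal F$. Since $\dim\mathcal F\le q-p$, they affinely span $\mathcal F$. They depend on disjoint sets of variables, so a combination of them with a negative coefficient takes negative values. Hence $\mathcal F$ is their convex hull, and $N(\psi)=q-p+1$.

A small number of pieces does not force $N(\psi)$ to be small. The next example builds on the fact, used in [6], that a simplex is not extreme when its integral points lie in a hyperplane.

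**Example 2.6.** Let $q=2^t-1$ with $t\ge2$. Write $r=(r',r'')\in\mathbb R^t\times\mathbb R^{q-t}$, and let $f'=(\frac12,\dots,\frac12)$ and $f''=0$. For $u\in\{-1,1\}^t$, let $b_u\in\mathbb R^{q-t}$ list the products of two or more entries of $u$. For $\|c\|_1<1$ set

$$\psi_c(r)=\max_u\Big(\tfrac2t\,ur'+2b_ur''\Big)+cr''.$$

The $q+1$ linear forms are affinely independent, by the orthogonality of characters. Averaging over the $u$ for which a given entry of $b_u$ has a given sign shows that $\psi_c(r)\ge\|r''\|_\infty$. On $r''=0$, $\psi_c$ is the function of the octahedron. So $\psi_c$ is a minimal valid function, and its lattice-free set is a simplex.

All the $\psi_c$ lie in the polytope $\mathcal F$ of $\psi_0$, and they fill an open subset of an affine space of dimension $q-t$. For almost every $c$, the function $\psi_c$ is not in the convex hull of $q-t$ vertices of $\mathcal F$. Therefore $N(\psi_c)\ge q+1-\log_2(q+1)$.

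## 3 Lattice-free cross-polytopes

In this section $q\ge2$. An affine unimodular transformation, applied to both $B$ and $f$, preserves validity, minimality and extremality. When $B$ is a cross-polytope, we index $a_i$ and $C_i$ by $z\in\{0,1\}^q$.

### 3.1 Axial cross-polytopes need $q$ terms

We will use the following observation several times. Let $x\in\mathbb Z^q$ and let $z$ be the point of $\{0,1\}^q$ nearest to $x$. Suppose that the $k$th entry of a vector $a$ is positive when $z_k=1$ and negative when $z_k=0$. Then

$$a(x-z)\ge0,\quad\text{with equality only if }x=z. \tag{6}$$

We say that such a vector $a$ has *the signs of $z$*. The inequality in (6) remains true if some entries of $a$ are replaced by zero.

**Lemma 3.1.** *Let $B$ be an axial cross-polytope, with $v_k^1-v_k^0=d_ke^k$. Then $B$ is maximal lattice-free, $B\cap\mathbb Z^q=\{0,1\}^q$, and*

$$\sum_k\frac1{d_k}=1,\qquad z=\sum_k\frac{v_k^{z_k}}{d_k}\quad\text{for all } z\in\{0,1\}^q. \tag{7}$$

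*Proof.* Let $a_z$ be an outer normal of $F_z$. Since $a_z(v_k^{z_k}-v_k^{1-z_k})>0$, it has the signs of $z$. The first two statements follow from (6) and Theorem 1.1(i).

Let $t=1/\sum_k(1/d_k)$ and $c=t\sum_kv_k^0/d_k$. The point $t\sum_kv_k^{z_k}/d_k=c+tz$ lies in $F_z$, and so does $z$. Hence $a_z(c+(t-1)z)=0$ for all $z$. If $t\ne1$, the point $c/(1-t)$ lies on all the facet hyperplanes of the polytope $B$, which is impossible. So $t=1$. Then $a_zc=0$ for all $z$, which gives $c=0$. □

**Lemma 3.2.** *If $B$ is an axial cross-polytope with $f$ in its interior, then $\mathcal F$ is a simplex with $q$ vertices, and $\psi_B$ lies in its relative interior.*

*Proof.* The cones $C_z$ are simplicial. So for each $w\in\mathbb R^q$ there is a unique function $\phi$ that is linear on every $C_z$ and satisfies

$$\phi(v_k^0-f)=\phi(v_k^1-f)=w_k\qquad\text{for all }k.$$

By (7), $\phi(z-f)=\sum_kw_k/d_k$ for all $z$, so $\phi\in V$. By Lemma 2.3 these functions make up all of $V$, and $\dim V=q$.

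A function that is linear on the cones of a complete fan is convex if and only if it is convex across each wall. For the wall of $C_z$ opposite to $v_k^{z_k}-f$, the condition is $\phi(v_k^{1-z_k}-f)\ge a_z^\phi(v_k^{1-z_k}-f)$. The left side equals $w_k=a_z^\phi(v_k^{z_k}-f)$, so the condition becomes

$$(2z_k-1)\,a_z^\phi e^k\ge0. \tag{8}$$

Suppose that $\phi\in V$ equals $1$ on $Y$ and satisfies (8) for all $z$ and $k$. Then $\phi(r)=\max_za_z^\phi r$. Choosing $z$ according to the signs of $r$ shows that $\phi\ge0$, and (6) shows that $\phi(x-f)\ge1$ for all $x\in\mathbb Z^q$. So $\mathcal F$ is defined in $V$ by the equation $\sum_k w_k/d_k=1$ and the inequalities (8). The function $\psi_B$ satisfies these inequalities strictly. Therefore $\dim\mathcal F=q-1$ and $\psi_B$ is in the relative interior of $\mathcal F$.

Let $\bar v_k$ be the midpoint of the $k$th diagonal, and define a linear functional on $V$ by

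$$h_k(\phi)=w_k-\phi(\bar v_k-f).$$

By convexity, $h_k\ge0$ on $\mathcal F$. Also $h_k(\psi_B)>0$, because $\bar v_k$ is in the interior of $B$. If $\phi\in\mathcal F$ satisfies (8) with equality for some $z$ and $k$, then

$$\phi(\bar v_k-f)\ge a_z^\phi(\bar v_k-f)=a_z^\phi(v_k^{z_k}-f)=w_k,$$

so $h_k(\phi)=0$. The relative boundary of $\mathcal F$ is thus covered by the $q$ hyperplanes $h_k=0$, none of which contains $\mathcal F$. A polytope of dimension $q-1$ with at most $q$ facets is a simplex. □

**Example 3.3.** The octahedron is the axial cross-polytope with $d_k=q$ and $v_k^0=(\frac12,\dots,\frac12)-\frac q2e^k$. Perturb these data subject to $\sum_k1/d_k=1$ and $\sum_kv_k^0/d_k=0$, and set $v_k^1=v_k^0+d_ke^k$. The convex hull remains a cross-polytope, because the octahedron is simplicial. It remains axial, because (7) holds. This gives a family with $q^2-1$ parameters. Lattice-free cross-polytopes built from segments by an inductive construction appear in the work of Basu and Sankaranarayanan [7].

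For $q=2$, (7) says that the integral points divide the edges alternately in the ratios $d_1/d_2$ and $d_2/d_1$. This is the condition of [11].

The value $N(\psi)=q$ occurs for every $f$. Indeed, $f$ is a nonintegral multiple of a primitive integral vector. A unimodular transformation takes this vector to $(1,\dots,1)$, and an integral translation then moves $f$ into the open unit cube, which lies in the interior of the octahedron.

### 3.2 Only axial cross-polytopes need $q$ terms

The converse plays the upper bound of $2^q$ facets in Theorem 1.1 against the following lower bound.

**Theorem 3.4.** (Blind and Blind [9]) *A $q$-dimensional polytope without triangular $2$-faces has at least $2^q$ vertices. Equality holds only if it is combinatorially equivalent to a cube.*

**Lemma 3.5.** *If $\dim V=q$, then $B$ is a cross-polytope and each of its facets contains exactly one integral point.*

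*Proof.* By Lemma 2.3, no facet contains two integral points. The lineality space of $B$ is rational, so it must be $\{0\}$. Thus $B$ is a polytope, and $P$ is the polar of $B-f$.

Let $\phi_1,\dots,\phi_q$ be a basis of $V$, and let $A_i$ be the matrix with rows $a_i^{\phi_1},\dots,a_i^{\phi_q}$. By Lemma 2.3, $A_i$ is invertible. Let $i$ and $j$ be adjacent. Then $A_i$ and $A_j$ agree on the hyperplane $H=\{r:a_ir=a_jr\}$. Moreover $A_iy^i=A_jy^j$, since the $\phi_k$ are constant on $Y$.

So $A_i^{-1}A_j$ fixes $H$ pointwise and maps $y^j$ to $y^i$. By (4), these two points lie on opposite sides of $H$. It follows that $\det A_i$ and $\det A_j$ have opposite signs.

Therefore the graph of $P$ is bipartite, and $P$ has no triangular $2$-face. By Theorem 1.1(i), $P$ has at most $2^q$ vertices. By Theorem 3.4 it is a combinatorial cube, so $B$ is a cross-polytope. □

**Lemma 3.6.** *If $\dim V=q$, then an affine unimodular transformation maps $B$ to an axial cross-polytope.*

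*Proof.* By Lemma 3.5, $B$ is a cross-polytope whose integral points are one point $x^z$ in the relative interior of each facet $F_z$. Write

$$x^z=\sum_{k=1}^q\sum_{\epsilon\in\{0,1\}}\mu^z_{k,\epsilon}\,v_k^\epsilon ,$$

where $\mu^z\in\mathbb R^{2q}$ has entries summing to $1$, positive for $\epsilon=z_k$ and zero otherwise. The $x^z$ are the vertices of $Q=\operatorname{conv}\{x^z:z\in\{0,1\}^q\}$, by (4), and they are its only integral points.

**Claim 1:** For every face $G$ of the unit cube, the vectors $\mu^z$, $z\in G$, have an affine hull of dimension $\dim G$.

Let $\delta(G)$ be this dimension. A function $\phi$ that is linear on every $C_z$ is given by an arbitrary vector $u\in\mathbb R^{2q}$ of values $u_{k,\epsilon}=\phi(v_k^\epsilon-f)$, and $\phi(x^z-f)=u\mu^z$. So $V$ is identified with the orthogonal complement of the differences $\mu^z-\mu^{z'}$. Since $\dim V=q$, we get $\delta([0,1]^q)=q$.

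If $G'$ is the facet of $G$ on which $z_k=\epsilon$, then the entry $(k,1-\epsilon)$ of $\mu^z$ vanishes for all $z\in G'$ but not for all $z\in G$. Hence $\delta(G')<\delta(G)$. Every face belongs to a chain of $q+1$ faces, along which $\delta$ increases strictly from $0$ to $q$. This proves the claim.

**Claim 2:** The maps $z\mapsto\mu^z$ and $z\mapsto x^z$ are affine.

Consider a $2$-face of the cube, and label its vertices $00,01,10,11$ by the two coordinates that vary. By Claim 1 there is a nontrivial affine dependency

$$c_{00}\mu^{00}+c_{01}\mu^{01}+c_{10}\mu^{10}+c_{11}\mu^{11}=0 .$$

For each side of the square, some entry is positive in the two vectors of that side and zero in the other two. So the two coefficients on each side have opposite signs or are both zero. It follows that all four are nonzero and alternate in sign around the square.

The points $x^{00},x^{01},x^{10},x^{11}$ satisfy the same dependency. They are therefore the vertices of a convex quadrilateral with diagonals $[x^{00},x^{11}]$ and $[x^{01},x^{10}]$. This quadrilateral contains no other integral point. By Pick's formula, the four triangles spanned by three of its vertices have equal area, so the diagonals bisect each other.

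Hence the coefficients are proportional to $(1,-1,-1,1)$, and $\mu^{00}+\mu^{11}=\mu^{01}+\mu^{10}$. This identity for all $2$-faces proves the claim.

Write $x^z=x^0+\sum_kz_kg^k$. By (4), $a_zg^k$ is positive when $z_k=1$ and negative when $z_k=0$. Given $c\ne0$, choose $z_k=1$ exactly when $c_k>0$. Then $a_z\sum_kc_kg^k>0$, so the $g^k$ are linearly independent. The parallelepiped $Q$ has no integral points other than its vertices, so the $g^k$ form a basis of $\mathbb Z^q$. After an affine unimodular transformation we may assume that $x^z=z$.

The entry $\mu^z_{k,1}$ is an affine function of $z$ that vanishes when $z_k=0$. So $\mu^z_{k,1}=\alpha_kz_k$ with $\alpha_k>0$, and likewise $\mu^z_{k,0}=\beta_k(1-z_k)$. The entries of $\mu^z$ sum to $1$ for every $z$, so $\alpha_k=\beta_k$. Thus $z=\sum_k\alpha_kv_k^{z_k}$ for all $z$, which gives $v_k^1-v_k^0=e^k/\alpha_k$. □

*Proof of Theorem 1.2(b).* If $N(\psi)=q$, then $\dim\mathcal F\ge q-1$. So $\dim V=q$ by Lemma 2.3, and Lemma 3.6 applies. Conversely, if $B$ is axial, Lemma 3.2 shows that $\psi$ is a convex combination of the vertices of $\mathcal F$ in exactly one way, and that all $q$ vertices are used. □

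## 4 Functions that take the value $+\infty$

For $D\subseteq\mathbb Q^q$, call $\gamma:D\to[0,+\infty)$ *valid on $D$* if its extension by $+\infty$ is valid. These functions form a convex set $\mathcal V_D$, which is closed under finite pointwise limits. Its minimal elements and its extreme points are called *minimal on $D$* and *extreme on $D$*.

We will use the fact that a convex subset of a finite-dimensional space that is covered by countably many affine subspaces lies in one of them.

### 4.1 The upper bound

The approximation in the next proof is in the spirit of Zambelli [18].

**Lemma 4.1.** *If $\gamma$ is minimal on $D$, then the smallest face $\mathcal G$ of $\mathcal V_D$ that contains $\gamma$ is a compact convex set of dimension at most $q2^q-1$. All its elements are minimal on $D$.*

*Proof.* Each element of $\mathcal G$ occurs with positive weight in a convex combination of elements of $\mathcal V_D$ that equals $\gamma$. So it is minimal on $D$. If $\gamma=0$ then $\mathcal G=\{0\}$, and we may assume $\gamma\ne0$.

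Let $\gamma'\in\mathcal G$, and let $D_1\subseteq D_2\subseteq\cdots$ be finite sets with union $D$. The polytope

$$K_n=\operatorname{conv}\Big(\{f\}\cup\Big\{f+\frac r{\gamma'(r)+1/n}:\ r\in D_n\Big\}\Big)$$

contains no integral point, since such a point would give a solution of (2) with $\sum\gamma'(r)s_r<1$. A small neighborhood of $K_n$ is therefore lattice-free, and $K_n$ lies in the interior of a maximal lattice-free convex set $B_n$. We have $\psi_{B_n}\le\gamma'+1/n$ on $D_n$.

A subsequence of the $\psi_{B_n}$ converges pointwise on $D$. Its limit is valid on $D$ and at most $\gamma'$, so it equals $\gamma'$.

Now let $E\subseteq D$ be finite. By Theorem 1.1, the restriction of each $\psi_{B_n}$ to $E$ lies in one of the finitely many linear spaces

$$\big\{(a_{\pi(r)}r)_{r\in E}:\ a_1,\dots,a_{2^q}\in\mathbb R^q\big\},\qquad \pi:E\to\{1,\dots,2^q\}. \tag{9}$$

Their union is closed, so it contains the restriction of $\mathcal G$ to $E$. This restriction is convex, hence lies in a single space (9), of dimension at most $q2^q$. As $E$ is arbitrary, the linear span of $\mathcal G$ has dimension at most $q2^q$.

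The function $\gamma$ is in the relative interior of $\mathcal G$, and $(1-\varepsilon)\gamma$ is not valid on $D$ for $\varepsilon>0$. So $0\notin\operatorname{aff}\mathcal G$ and $\dim\mathcal G\le q2^q-1$. Finally, $\mathcal G=\mathcal V_D\cap\operatorname{aff}\mathcal G$ is closed, and it contains no half-line, as in Lemma 2.4. □

**Lemma 4.2.** *Every function $\gamma$ that is extreme on $D$ is the restriction of an extreme function.*

*Proof.* The valid functions that agree with $\gamma$ on $D$ form a nonempty closed subset $\mathcal E_0$ of the compact space $[0,+\infty]^{\mathbb Q^q}$. Enumerate $\mathbb Q^q$ as $r^1,r^2,\dots$, and let $\mathcal E_n$ be the set of minimizers of $\phi(r^n)$ over $\mathcal E_{n-1}$. These nested compact sets have exactly one common element $\phi$.

Suppose $\phi=\frac12(\phi'+\phi'')$ with $\phi',\phi''$ valid. Then $\phi',\phi''\in\mathcal E_0$, because $\gamma$ is extreme on $D$. If both are in $\mathcal E_{n-1}$, then $\phi'(r^n)$ and $\phi''(r^n)$ are at least $\phi(r^n)$ and have average $\phi(r^n)$. So both functions are in $\mathcal E_n$. By induction $\phi'=\phi''=\phi$. □

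*Proof of the upper bound in Theorem 1.3.* Let $\psi$ be minimal and let $D=\{r:\psi(r)<+\infty\}$. The restriction of $\psi$ to $D$ is minimal on $D$. By Lemma 4.1 and the theorems of Minkowski and Carathéodory, it is a convex combination of at most $q2^q$ functions that are extreme on $D$. Extend them by Lemma 4.2. The same combination of the extensions is valid and at most $\psi$, so it equals $\psi$. □

### 4.2 The lower bound

We construct a cone with apex $f$ and $2^q-2q$ facets. On each facet we give the function a linear piece that can be tilted independently of all the others.

Let $q\ge4$, $n=q-1$, $f=(-1,\dots,-1,\frac12)$ and $\sigma(x)=x_1+\dots+x_n$. Define

$$Z=\{z\in\{0,1\}^q:\sigma(z)\le n-2\},\qquad Z'=\{z\in\{0,1\}^q:\sigma(z)=n-1\}.$$

Then $|Z|=2^q-2q$. The vectors $z-f$, $z\in Z'$, span $\mathbb R^q$.

For each $z\in Z$ choose a rational vector $c_z$ with the following properties, where indices in $\{1,\dots,n\}$ are read cyclically.

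1. $c_z$ has the signs of $z$.
2. If the zeros among $z_1,\dots,z_n$ are exactly $z_k$ and $z_{k+1}$, then $|c_{z,k}|>|c_{z,k+1}|$.
3. $c_z(z-f)=0$.

To obtain such a vector, choose the first $n$ entries according to 1 and 2, with the positive ones so small that $\sum_{k\le n}c_{z,k}(z_k+1)<0$. Then 3 determines the last entry, and gives it the required sign. Set

$$C=\{r:\ c_zr\le0\text{ for all }z\in Z\},\qquad G_z=\{r\in C:\ c_zr=0\}.$$

For every $x\in\{0,1\}^q$ other than $z$ we have $c_z(x-f)=c_z(x-z)<0$. So $Z'-f$ lies in the interior of $C$, and the $G_z$ are distinct facets of $C$, with $z-f$ in the relative interior of $G_z$.

**Lemma 4.3.** *Every integral point $x\in f+C$ with $\sigma(x)\le n-2$ belongs to $Z$. Furthermore $\sigma>0$ on $C\setminus\{0\}$.*

*Proof.* Let $z$ be the point of $\{0,1\}^q$ nearest to $x$. If $z\in Z$, then $c_z(x-z)=c_z(x-f)\le0$, and $x=z$ by (6).

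Otherwise exactly one of $x_1,\dots,x_n$, say $x_k$, is nonpositive. Since $\sigma(x)\le n-2$, we get $-x_k\ge x_{k+1}\ge1$. Let $z'\in Z$ be obtained from $z$ by setting the entry $k+1$ to zero. Then

$$c_{z'}(x-f)=c_{z'}(x-z')\ge|c_{z',k}|(-x_k)-|c_{z',k+1}|\,x_{k+1}>0,$$

a contradiction.

If the rational cone $\{r\in C:\sigma(r)\le0\}$ were not $\{0\}$, it would contain a nonzero integral vector. Adding multiples of this vector to a point of $Z$ would give infinitely many integral points of $f+C$ with $\sigma\le n-2$. □

Let $a(r)=\sigma(r)/(2n-1)$. Then $a(x-f)\ge1$ exactly when $\sigma(x)\ge n-1$, and $a=1$ on $Z'-f$.

Let $\mathcal A$ be the set of families $b=(b_z)_{z\in Z}$, where $b_z$ is a linear function on the span of $G_z$ with $b_z(z-f)=1$. This is an affine space of dimension

$$d=(q-2)(2^q-2q).$$

For $b\in\mathcal A$ define

$$\psi_b(r)=\begin{cases}\max\big(\{a(r)\}\cup\{b_z(r):\ z\in Z,\ r\in G_z\}\big)&\text{if } r\in C,\\ +\infty&\text{otherwise.}\end{cases} \tag{10}$$

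Choose a linear function $\ell$ close to $a$ whose values $\ell(z-f)$, $z\in Z$, are distinct, and order $Z$ by increasing value. Let $T$ be the set of $b\in\mathcal A$ with the following property: for every $r$ on the boundary of $C$, the maximum in (10) is attained by $b_z(r)$ for the first $z$ such that $r\in G_z$.

The set $\{z:r\in G_z\}$ is constant on the relative interior of each face of $C$. So $T$ is defined by finitely many linear inequalities, imposed on the extreme rays of these faces. We have $0<a(z-f)<1$ for $z\in Z$, and $a>0$ on $C\setminus\{0\}$. Hence, when $\ell$ is close enough to $a$, the family $b_z=\ell/\ell(z-f)$ satisfies all these inequalities strictly. Thus $T$ is a polyhedron of dimension $d$.

For $b\in T$, the function $\psi_b$ equals $a$ on the interior of $C$ and equals $b_z$ on the relative interior of $G_z$. On $T$, the map $b\mapsto\psi_b$ is injective and preserves convex combinations.

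**Lemma 4.4.** *For every $b\in T$, $\psi_b$ is a minimal valid function.*

*Proof.* The function $\psi_b$ is nonnegative and positively homogeneous. If $r,r'\in C$ and $r+r'\in G_z$, then $r,r'\in G_z$. This implies that $\psi_b$ is subadditive. By Lemma 4.3, $\psi_b(x-f)\ge1$ for all $x\in\mathbb Z^q$. So $\psi_b$ is valid.

Let $\chi\le\psi_b$ be valid and let $r\in\mathbb Q^q$. We apply (3) with small $\varepsilon$ in three ways.

- With $y\in Z'-f$, the vector $y-\varepsilon r$ is in the interior of $C$, and we get $\chi(r)\ge a(r)$.
- If $r\in G_z$, take $y=z-f$. Then $y-\varepsilon r$ is in the relative interior of $G_z$, and we get $\chi(r)\ge b_z(r)$.
- If $r\notin C$, take $z\in Z$ with $c_zr>0$ and $y=z-f$. Then $y-\varepsilon r$ is in the interior of $C$, so $\varepsilon\chi(r)\ge1-a(y)+\varepsilon a(r)$. Since $a(y)<1$, letting $\varepsilon\to0$ gives $\chi(r)=+\infty$.

Thus $\chi\ge\psi_b$. □

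**Lemma 4.5.** *Let $b\in T$. Every term $\phi$ in a decomposition of $\psi_b$ equals $\psi_{b'}$ for a vertex $b'$ of $T$.*

*Proof.* All vectors in this proof are rational. The terms of the decomposition are minimal, hence subadditive and positively homogeneous, and they are finite on $C$. Therefore, for $r,r'\in C$,

$$\psi_b(r+r')=\psi_b(r)+\psi_b(r')\quad\Longrightarrow\quad\phi(r+r')=\phi(r)+\phi(r'). \tag{11}$$

It follows that $\phi$ agrees with a linear function on the interior of $C$, and with a linear function $b'_z$ on the relative interior of each $G_z$.

At a point of $(Z\cup Z')-f$, all terms are at least $1$ and $\psi_b=1$, so $\phi=1$. Hence $b'\in\mathcal A$. Since $Z'-f$ spans $\mathbb R^q$, we also get $\phi=a$ on the interior of $C$.

Let $r$ be on the boundary of $C$. Subadditivity, applied to $r$ and an interior point of $C$, gives $\phi(r)\ge a(r)$. Applied to $r$ and $z-f$, it gives $\phi(r)\ge b'_z(r)$ whenever $r\in G_z$. By (11), equality holds for the first such $z$.

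Rational vectors are dense in each face of $C$, so $b'\in T$. Moreover $\phi=\psi_{b'}$ on $C$. Then $\phi\le\psi_{b'}$ everywhere, and $\phi=\psi_{b'}$ by Lemma 4.4. Since $\phi$ is extreme, $b'$ is a vertex of $T$. □

*Proof of the lower bound in Theorem 1.3.* The polyhedron $T$ has dimension $d$ and finitely many vertices. So some $b\in T$ is not a convex combination of $d$ or fewer vertices. By Lemmas 4.4 and 4.5, $\psi_b$ is minimal and $N(\psi_b)\ge d+1$. □

### 4.3 Finitely many columns

Let $D=\{r^1,\dots,r^k\}$ be such that (1) is feasible. Then $\mathcal V_D$ is a polyhedron, and its vertices give the nontrivial facets of the convex hull of the feasible vectors $s$; see [5]. Zambelli [18] proved that every function that is minimal on $D$ is the restriction of a finite minimal valid function.

**Proposition 4.6.** *For such a set $D$, every function that is minimal on $D$ is a convex combination of at most $(q-1)2^q+1$ vertices of $\mathcal V_D$. For $f=(\frac12,\dots,\frac12)$ and a suitable $D$, this bound is attained.*

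*Proof.* By Zambelli's theorem and Theorem 1.1, each element of the face $\mathcal G$ in Lemma 4.1 has the form $(a_{\pi(r)}r)_{r\in D}$. Here $\pi$ takes at most $2^q$ values, and $a_i(x^i-f)=1$ for some integral points $x^i$. For fixed $\pi$ and $x^i$, these vectors form an affine space of dimension at most $(q-1)2^q$. There are countably many such spaces, so $\dim\mathcal G\le(q-1)2^q$. This gives the upper bound.

Let $f=(\frac12,\dots,\frac12)$. For $z\in\{0,1\}^q$, let $D_z$ consist of $q$ linearly independent rational vectors that have the signs of $z$ and sum to $z-f$. Let $D=\bigcup_zD_z$. Choose vectors $a_z$ close to $\frac4q(z-f)$ with $a_z(z-f)=1$.

The function $\max_za_zr$ is nonnegative, and it is valid by (6). Its restriction $\gamma$ to $D$ equals $a_zr$ on $D_z$. Every element of $\mathcal V_D$ has sum at least $1$ over each $D_z$, and $\gamma$ has sum exactly $1$. So $\gamma$ is minimal on $D$.

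As the $a_z$ vary, these functions fill an open subset of an affine space of dimension $(q-1)2^q$. Almost all of them need at least $(q-1)2^q+1$ vertices. □

## 5 Conclusion

A finite minimal valid function for $R_f$ may have $2^q$ linear pieces, but in a convex decomposition these pieces cannot move independently. By (5), any one of them determines the rest. As a result $q$ extreme functions always suffice, and the octahedron and its axial deformations are, up to affine unimodular transformations, the only sets that need this many. If only finitely many directions are retained, or if the function is allowed to be infinite, the pieces can be separated from one another, and the worst case grows like $q2^q$. We have determined this worst case exactly for finitely many directions. For functions that take the value $+\infty$ we have determined it only asymptotically, and its exact value remains open.
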